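# Learning Markov chains for model checking: non-determinism costs one more exponential

Claude

*Autonomous unpublished manuscript*

**Abstract** A model learned from system traces is useful for verification if it predicts the probabilities of linear time temporal logic (LTL) properties. We study how many observed symbols are needed for a probably approximately correct (PAC) guarantee of this kind. The system is a labeled Markov chain. The learner knows an upper bound $n$ on its number of states and a lower bound $p$ on its non-zero probabilities; neither bound can be omitted. We give a distance that controls the relative error of every LTL formula, and in which all such chains are PAC learnable. For constant accuracy and confidence, $p\le 1/3$, and a fixed alphabet of at least five symbols, the worst-case sample complexity is $p^{-\Theta(n)}$ for deterministic chains, whose traces determine their states. Our main result is that for general chains it is doubly exponential in $n$. If accuracy is required only for formulas with $m$ temporal subformulas, where $m\log m\le n$, the complexity is $p^{-n\cdot 2^{\Theta(m)}}$. The lower bound holds even when the learner need only choose between two given chains.

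**Keywords** Probabilistic model checking · Probabilistic automata learning · Hidden Markov models · Sample complexity · Linear time temporal logic

## 1 Introduction

Probabilistic model checking requires a model, and for a black-box system the model has to be inferred from observations. The observations are finite, whereas the properties of interest often concern the whole infinite execution. The appeal of model learning is that a finite-state hypothesis can bridge this gap.

Mao et al. (2016) justified this approach for deterministic probabilistic automata. They proved that LTL probabilities computed on models learned by ALERGIA converge to the true values. They ended with two problems. The first is to obtain finite-sample guarantees, which requires an error measure that both permits PAC learning and controls LTL probabilities. The second is to learn non-deterministic models, in which several paths can produce the same trace.

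In this paper we treat both problems for Markov chains with at most $n$ states and non-zero probabilities at least $p$. There is good reason to expect that non-determinism makes little difference to the amount of data needed. In either case the trace distribution is determined by the strings of length $2n$, and each possible string of that length has probability at least $p^{2n}$. Thus $p^{-O(n)}$ observations give accurate relative estimates of a set of numbers that determines every LTL probability.

We show that this expectation is wrong. There are two chains of this kind that cannot be distinguished with fewer than doubly exponentially many observations, although a short LTL formula has probability 0 in one and 1 in the other. We also show that doubly exponentially many observations always suffice.

### 1.1 Related work

State-merging methods go back to Carrasco and Oncina (1994). Finite-sample results for distributions on finite strings include those of Abe and Warmuth (1992), Clark and Thollard (2004), and Hsu et al. (2012). Their error measures do not control unbounded temporal properties.

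Jaeger et al. (2014) ask for distances that are continuous in the model parameters and also control property probabilities. They find that none of their natural candidates does both. Our distance is continuous under perturbations that preserve the transition graph, and its error bound depends on the formula size. Both qualifications are necessary. An arbitrarily unlikely new transition can change a reachability probability from 0 to 1, and the coin example of Mao et al. (2016, Sect. 4) excludes a bound uniform in the formula. Weighting formulas to obtain a distance is a familiar device; compare Desharnais et al. (1999).

Without prior knowledge, unbounded LTL objectives do not admit PAC guarantees (Yang et al. 2022). Daca et al. (2016a) use a known minimum transition probability for statistical model checking with observable states. Bazille et al. (2020) give PAC bounds for learned chains, also with observable states. Closest to our setting is the study of linear distances by Daca et al. (2016b). Under a minimum-probability assumption, they show that the finite-trace distance can be estimated from simulations, while the total variation distance and the unweighted LTL distance cannot. To our knowledge, no doubly exponential lower bound was known for black-box verification of Markov chains under this assumption.

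Our upper bounds build on the chain refinement of Courcoubetis and Yannakakis (1995), the backward determinism of LTL tableaux (Couvreur et al. 2003), and relative perturbation bounds obtained from spanning forests (see Solan 2003). We also describe equivalence in the first-order theory of the reals, as Zubia and Jansen (2026) do for identification problems. Lemma 4 uses a fairness argument in the spirit of Varacca and Völzer (2006).

The lower bound combines three standard ingredients. Intersections of small automata can force long words (Kozen 1977), repeated squaring produces very small probabilities (e.g., Etessami and Yannakakis 2009), and the biases of independent bits multiply under addition modulo 2 (Matsui 1993). The new step is a cancellation between hidden components, which makes such a small number the only observable difference between two chains without making it a transition probability.

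### 1.2 Contribution and outline

Table 1 summarizes the results. The three learning goals are defined in Sect. 3.1.

**Table 1** Worst-case number of observed symbols. Here $n$ and $p\le1/3$ are known, the alphabet is fixed and has at least five symbols, the success probability is $2/3$, and $n,m$ are sufficiently large.

| Goal | Deterministic chains | General chains, lower bound | General chains, upper bound |
|---|---|---|---|
| Error at most $1/4$ on formulas of size at most $m$, where $m\log m\le n$ | $p^{-\Theta(n)}$ | $p^{-n2^{\Omega(m)}}$ | $p^{-O(n2^m)}$ |
| Correct almost-sure verdicts on all formulas | $p^{-\Theta(n)}$ | $p^{-2^{\Omega(n/\log n)}}$ | $p^{-2^{O(n)}}$ |
| Distance $D$ at most $1/4$ | $p^{-\Theta(n)}$ | $p^{-2^{\Omega(n/\log n)}}$ | $p^{-2^{O(n^4\log n)}}$ |

The general upper bound in the first row is attained by direct simulation of long traces. In that range, therefore, no model learner improves on statistical model checking in the worst case, except in the constant of the top exponent.

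Section 2 fixes notation, and Sect. 3 presents the error measures and algorithms. Sections 4 and 5 prove the upper and lower bounds. Section 6 concludes. Three technical results on LTL are proved in the Appendix.

## 2 Preliminaries

Throughout, $\Sigma$ is a fixed finite alphabet with at least two symbols, $n\ge2$, and $0<p\le1/2$. Implicit constants depend only on $\Sigma$.

### 2.1 Stochastic system models

**Definition 1** A *labeled Markov chain* is a tuple $M=\langle Q,\Sigma,\mathbb I,\delta,L\rangle$ with a finite state set $Q$, an initial distribution $\mathbb I$, a stochastic matrix $\delta$, and a labeling $L:Q\to\Sigma$. It is *deterministic* if it has a single initial state and distinct successors of any state have distinct labels.

Paths use transitions of positive probability and, unless stated otherwise, start in the support of $\mathbb I$. The label sequence of a path is its *trace*. We write $P_M$ for the trace distribution on $\Sigma^\omega$, and $P_M(w)$ for the probability that the trace begins with the finite string $w$. In a deterministic chain, $\delta(q,\sigma)$ is the probability that the next label is $\sigma$.

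The class $\mathcal C(n,p)$ consists of the chains with at most $n$ states whose non-zero initial and transition probabilities are at least $p$. Its deterministic members form $\mathcal C_{\rm det}(n,p)$.

The *structure* of a chain consists of $Q$, $L$, and the supports of $\mathbb I$ and $\delta$. Two chains are *$\theta$-similar* if they have the same structure and corresponding non-zero probabilities have ratios in $[e^{-\theta},e^\theta]$. They are *equivalent* if they have the same trace distribution. For chains with at most $n$ states, put

$$d(M,M')=\max_{1\le|w|\le2n}|P_M(w)-P_{M'}(w)|.$$

**Fact 1** (Paz 1971) Such chains are equivalent if and only if $d(M,M')=0$.

### 2.2 Specification language

LTL formulas are built from $true$ and the symbols of $\Sigma$ using Boolean connectives, $\bigcirc$ (next), and $\mathsf U$ (until), with the usual semantics. We abbreviate $true\,\mathsf U\,\varphi$ by $\Diamond\varphi$. The *size* $|\varphi|$ is the number of distinct subformulas whose main operator is $\bigcirc$ or $\mathsf U$.

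We use the following standard facts (Baier and Katoen 2008). Every LTL formula is recognized by a deterministic Muller automaton, in which acceptance depends only on the set of states visited infinitely often. A finite Markov chain almost surely enters a bottom strongly connected component (BSCC), and then traverses every finite path inside it infinitely often. In particular, in the product of a chain with a deterministic Muller automaton, the BSCC reached determines acceptance almost surely.

## 3 Learning stochastic models

A *learner* repeatedly either restarts the unknown chain or lets it take one transition. Each action reveals the label of the resulting state. The choices may be adaptive and randomized. The *sample size* is a worst-case bound on the number of labels revealed. At the end, the learner outputs a chain $\hat M$.

### 3.1 Error measures

**Definition 2** The *relative LTL distance* is

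$$D(M,M')=\sup_\varphi\,2^{-|\varphi|}\,\bigl|\ln P_M(\varphi)-\ln P_{M'}(\varphi)\bigr|.$$

The difference is $0$ if both probabilities vanish, and $\infty$ if exactly one does.

This distance is symmetric, satisfies the triangle inequality, and vanishes exactly on equivalent chains.

**Theorem 1**

(i) For all chains and formulas, $|P_M(\varphi)-P_{M'}(\varphi)|\le2^{|\varphi|}D(M,M')$.

(ii) If $M,M'$ are $\theta$-similar and have at most $n$ states, then $D(M,M')\le15n^2\theta$.

Part (i) follows from $|a-b|\le|\ln a-\ln b|$ on $(0,1]$. Part (ii) is proved in the Appendix.

**Definition 3** A learned chain $\hat M$ is

- *$\varepsilon$-close* if $D(M,\hat M)\le\varepsilon$;
- *qualitatively correct* if $P_M(\varphi)=0\Leftrightarrow P_{\hat M}(\varphi)=0$ for every LTL formula $\varphi$;
- *$(\varepsilon,m)$-accurate* if $|P_M(\varphi)-P_{\hat M}(\varphi)|\le\varepsilon$ whenever $|\varphi|\le m$.

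An $\varepsilon$-close chain is qualitatively correct, and is $(2^m\varepsilon,m)$-accurate for every $m$.

### 3.2 Learning from short traces

Below, $\gamma\in(0,1)$ is the permitted failure probability.

**Algorithm 1** The input is a class $\mathcal K$, either $\mathcal C(n,p)$ or $\mathcal C_{\rm det}(n,p)$, and a tolerance $t$.

1. Sample $\lceil\ln(4|\Sigma|^{2n}/\gamma)/(2t^2)\rceil$ traces of length $2n$.
2. Return a member of $\mathcal K$ whose probabilities for all strings of length at most $2n$ are within $t$ of the empirical prefix frequencies.

Suppose that $M\in\mathcal K$. By Hoeffding's inequality and a union bound, $M$ itself qualifies in step 2 with probability at least $1-\gamma$. In that event,

$$d(M,\hat M)\le2t.\tag{1}$$

The algorithm can also use the geometrically distributed trace lengths of Mao et al. (2016). For a fixed stopping probability, discarding short traces costs an expected factor $2^{O(n)}$.

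### 3.3 Learning from long traces

A *test of length $h$ and error $t$* for a property $F\subseteq\Sigma^\omega$ is a function of the first $h$ symbols that agrees with membership in $F$ with probability at least $1-t$, under every chain in $\mathcal C(n,p)$.

**Algorithm 2** The input is a finite family $\mathcal F$ of properties, each with such a test.

1. Sample $\lceil\ln(2|\mathcal F|/\gamma)/(2t^2)\rceil$ traces of length $h$.
2. Return a member of $\mathcal C(n,p)$ whose probability for each $F\in\mathcal F$ is within $2t$ of the empirical acceptance frequency of its test.

Again a true chain $M\in\mathcal C(n,p)$ qualifies with probability at least $1-\gamma$, and then

$$|P_M(F)-P_{\hat M}(F)|\le4t\qquad(F\in\mathcal F).\tag{2}$$

Both algorithms return an arbitrary chain if none qualifies. We count observations and make no claim about running time.

## 4 Upper bounds on the sample complexity

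In this section $0<\varepsilon\le1$, and every guarantee holds with probability at least $1-\gamma$.

### 4.1 Deterministic chains

**Lemma 1** Let $M,M'\in\mathcal C_{\rm det}(n,p)$ and $d=d(M,M')$. If $60n^5p^{-2n}d\le1$, then $D(M,M')\le60n^5p^{-2n}d$.

*Proof* Since $d<1$, the initial labels agree. Let $R_j$ consist of the pairs of states reached by strings of length at most $j$ that are possible in both chains. Let $\sim_j$ be the equivalence relation generated by $R_j$ on the disjoint union of the state sets. The relation $\sim_1$ has at most $2n-1$ classes, so $\sim_j$ equals $\sim_{j+1}$ for some $j\le2n-1$.

If $(q,q')\in R_j$ is reached by $w$ with $|w|\le j$, then

$$|\delta(q,\sigma)-\delta'(q',\sigma)|
=\left|\frac{P_M(w\sigma)}{P_M(w)}-\frac{P_{M'}(w\sigma)}{P_{M'}(w)}\right|
\le\frac{2d}{P_M(w)}\le2dp^{2-2n}.$$

Any two $\sim_j$-related states are joined by fewer than $2n$ such pairs. Their next-symbol probabilities therefore differ by at most $\beta=4ndp^{2-2n}$. Since $\beta<p$, they enable the same symbols.

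For an enabled symbol $\sigma$, the $\sigma$-successors of a pair in $R_j$ form a pair in $R_{j+1}$, and hence are $\sim_j$-related. Applying this along a sequence of pairs shows that $\sim_j$ is preserved by taking $\sigma$-successors. Thus every jointly reachable pair is $\sim_j$-related.

On the at most $n^2$ jointly reachable pairs, define one chain using $\delta$ and another using $\delta'$. They are equivalent to $M$ and $M'$, respectively, and are $(\beta/p)$-similar. Theorem 1 gives $D(M,M')\le15n^4\beta/p\le60n^5p^{-2n}d$. □

**Theorem 2** For $M\in\mathcal C_{\rm det}(n,p)$, an $\varepsilon$-close chain can be learned with sample size $O(n^{12}p^{-4n}\varepsilon^{-2}\log(2/\gamma))$.

*Proof* Run Algorithm 1 with $t=\varepsilon p^{2n}/(120n^5)$, and apply (1) and Lemma 1. □

### 4.2 General chains

Two non-deterministic chains cannot be compared state by state in this way. We show instead that sufficiently close chains can be made exactly equivalent by adjusting their non-zero probabilities.

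**Fact 2** (Basu et al. 2006, Theorem 14.16) Consider a first-order formula over the reals with one free variable and two quantifier blocks of $v$ variables each. Suppose its polynomials have degree at most $g\ge2$ and integer coefficients of at most $\tau$ bits. Then it has a quantifier-free equivalent whose polynomials have integer coefficients of at most $\tau g^{O(v^2)}$ bits.

**Lemma 2** There is a constant $c$ with the following property. If $0<\theta\le1$ and $M,M'\in\mathcal C(n,p)$ satisfy

$$d(M,M')\le(p\theta)^{n^{cn^4}},$$

then there are equivalent chains $\tilde M,\tilde M'$ that are $\theta$-similar to $M,M'$, respectively.

*Proof* Put $a=\lceil1/p\rceil$ and $b=\lceil1/\theta\rceil$. Fix the two structures, and list the non-zero probabilities of a pair of chains with these structures as a vector $y\in\mathbb R^v$, where $v\le2(n^2+n)$. Let $K$ be the compact set of correctly normalized vectors with all entries at least $1/a$.

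For $|w|\le2n$, the difference between the two probabilities of $w$ is a polynomial $f_w(y)$ of degree at most $2n$. Its coefficients are integers of $O(n\log n)$ bits. By Fact 1, the common zero set $Z\subseteq K$ of these polynomials consists of the equivalent pairs.

Call $y$ and $z$ *near* if $by_i<(b+1)z_i$ and $bz_i<(b+1)y_i$ for all $i$. Near vectors describe $\theta$-similar chains. The set $K^*$ of vectors in $K$ that are near no member of $Z$ is compact and disjoint from $Z$. If it is empty, we are done. Otherwise,

$$t^*=\min_{y\in K^*}\max_w|f_w(y)|>0.$$

The interval $[t^*,\infty)$ is defined, in the free variable $t$, by

$$\exists y\,\forall z\;\Bigl[y\in K\ \wedge\ \bigwedge_w(-t\le f_w(y)\le t)\ \wedge\ \neg(z\in Z\wedge y,z\text{ are near})\Bigr].$$

By Fact 2, its endpoint $t^*$ is a root of a non-zero integer polynomial with coefficients of at most

$$B=O\bigl(n\log n+\log(ab)\bigr)\,(2n)^{O(n^4)}$$

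bits. Cauchy's root bound gives $t^*\ge2^{-B-1}$. For a sufficiently large $c$, this exceeds $(p\theta)^{n^{cn^4}}$. Hence the vector describing $M,M'$ lies outside $K^*$. □

**Theorem 3** For $M\in\mathcal C(n,p)$, an $\varepsilon$-close chain can be learned from traces of length $2n$, with sample size $(p\varepsilon)^{-n^{O(n^4)}}\log(2/\gamma)$.

*Proof* Put $\theta=\varepsilon/(30n^2)$, and run Algorithm 1 with $2t=(p\theta)^{n^{cn^4}}$. When (1) holds, Lemma 2 applies to $M$ and $\hat M$. Theorem 1 and the triangle inequality give $D(M,\hat M)\le30n^2\theta=\varepsilon$. □

In particular, for fixed $n,p,\varepsilon,\gamma$, a sample of size $2^{O(m)}$ gives $(\varepsilon,m)$-accuracy.

### 4.3 Bounded formula size and qualitative properties

The other two goals admit sharper bounds in $n$. They rest on the following lemmas, which are proved in the Appendix.

**Lemma 3** For $m\ge1$ and $0<t\le1/2$, every formula of size at most $m$ has a test of error $t$ and length $p^{-O(n2^m)}\log(1/t)$.

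**Lemma 4** There is a family $\mathcal W_n$ of $2^{O(n^2)}$ deterministic Muller automata, each with $2^{O(n)}$ states, with the following property. If $M,M'$ have at most $n$ states and $P_M(\varphi)>0=P_{M'}(\varphi)$ for some LTL formula $\varphi$, then $P_M(W)>0=P_{M'}(W)$ for some $W\in\mathcal W_n$.

**Theorem 4** Let $M\in\mathcal C(n,p)$ and $m\ge1$.

(i) An $(\varepsilon,m)$-accurate chain can be learned with sample size $p^{-O(n2^m)}\varepsilon^{-2}\log(2/\varepsilon)\log(2/\gamma)$.

(ii) A qualitatively correct chain can be learned with sample size $p^{-2^{O(n)}}\log(2/\gamma)$.

*Proof* (i) Up to equivalence, a formula of size at most $m$ is specified by its temporal operators and at most $2m+1$ Boolean functions on $\Sigma\times\{0,1\}^m$. These functions describe the arguments of the operators and the formula itself. There are thus $2^{O(m2^m)}$ equivalence classes. Run Algorithm 2 on one representative of each, with $t=\varepsilon/4$ and the tests of Lemma 3, and apply (2).

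(ii) Let $k=2^{O(n)}$ bound the number of states in the product of a chain in $\mathcal C(n,p)$ with any $W\in\mathcal W_n$. If $W$ has positive probability, an accepting BSCC is reached by a path with at most $k$ states. The probability of $W$ is then at least $p^k$.

To test $W$, apply its acceptance condition to the set of automaton states seen between times $H$ and $2H$. The test can fail, apart from a null event, only if the product has not entered a BSCC by time $H$, or misses a state of that BSCC in the following $H$ steps. Its error is therefore at most

$$(k+1)(1-p^k)^{\lfloor H/k\rfloor}.$$

This is at most $t=p^k/5$ for some $H=p^{-O(k)}$.

Run Algorithm 2 on $\mathcal W_n$. By (2), no member has probability zero under one of $M,\hat M$ and positive probability under the other. Lemma 4, applied in both directions, gives qualitative correctness. □

## 5 Lower bounds on the sample complexity

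In this section $p\le1/3$, and $\Sigma$ contains the five symbols $0,1,\#,\mathit{ok},\mathit{alarm}$.

**Theorem 5** There are constants $c,u_0>0$ such that the following holds whenever $u=\min\{m,n/\log n\}\ge u_0$. There are chains $M_0,M_1\in\mathcal C(n,p)$ and a formula $\varphi$ of size at most $m$ with

$$P_{M_0}(\varphi)=0,\qquad P_{M_1}(\varphi)=1,$$

such that any procedure that identifies which of the two chains it is observing, with probability at least $2/3$ in each case, has sample size at least

$$p^{-n\cdot2^{cu}}.$$

All non-zero probabilities of $M_0$ are $1/2$ or $1$.

A learner that returns a $(1/4,m)$-accurate, qualitatively correct, or $\varepsilon$-close chain gives such a procedure: check whether $P_{\hat M}(\varphi)>1/2$. Theorem 5 therefore gives all the general lower bounds in Table 1. For the first row, $m\log m\le n$ implies $u=\Omega(m)$. For the other rows, take $m=n$.

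### 5.1 Systems that operate in rounds

All our examples emit $\mathit{ok}$ followed by independent, identically distributed finite strings, called *rounds*. A round ends with a *verdict*, which is $\mathit{ok}$ or $\mathit{alarm}$, and contains no other verdict.

**Lemma 5** If the round distributions of two such chains have total variation distance at most $\eta$, then distinguishing them with success probability $2/3$ requires sample size at least $1/(3\eta)$.

*Proof* Generate a list of independent rounds in advance. Serve the learner from the current round, and take an unused round whenever it proceeds past a verdict, including the initial $\mathit{ok}$ after a restart. A sample of size $N$ uses at most $N$ rounds.

Couple the lists for the two chains so that corresponding rounds differ with probability at most $\eta$, and use the same random choices for the learner. Its two views then differ with probability at most $N\eta$. Success in both cases requires $N\eta\ge1/3$. □

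**Example 1** Let $n\ge4$. Take a line of $n-2$ states labeled $0$, and two verdict states that both lead to the first state of the line. Each state of the line except the last advances with probability $p$ and otherwise goes to $\mathit{ok}$. The last state goes to $\mathit{ok}$ in one chain and to $\mathit{alarm}$ in the other.

Both chains are deterministic. The formula $\Diamond\mathit{alarm}$ has probabilities 0 and 1, while the rounds have distance $p^{n-3}$. Lemma 5 gives the deterministic lower bounds in Table 1. Since the formula is fixed, the example also shows that no finite sample bound exists if either $n$ or $p$ is left unrestricted.

### 5.2 A system with hidden monitors

Fix integers $\ell,s\ge1$, and put $r=2^\ell$. In each round the system generates independent uniform *events* from $\{0,\dots,r-1\}$, stopping after the first occurrence of $r-1$. Write $w$ for the resulting event string, and $n_i$ for the number of occurrences of $i$ in $w$. Thus $n_{r-1}=1$.

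For $0\le i\le r-2$, the string *obeys rule $i$* if deleting all events other than $i$ and $i+1$ leaves a concatenation of copies of the three-event string $(i,i,i+1)$. An automaton with four states checks this rule. Let $e_i(w)$ be 1 if the rule is violated and 0 otherwise. Then

$$e_i(w)=0\quad\Longrightarrow\quad n_i=2n_{i+1}.\tag{3}$$

Call $w$ *valid* if it obeys all the rules. A valid string exists. Put $w_0=0$, and let $w_{i+1}$ be $w_iw_i$ followed by the event $i+1$. Then $w_{r-1}$ obeys every rule and contains $r-1$ only at its end.

At the start of a round, the system secretly chooses one of $2r$ *monitors* $(i,+),(i,-)$, where $0\le i<r$, uniformly and independently of $w$. The monitor determines the verdict.

**The chain $M_0$.** For $i\le r-2$, each monitor $(i,\pm)$ raises an alarm with probability $1/2$ if rule $i$ is violated, and never otherwise. The monitors $(r-1,\pm)$ never raise an alarm. Given $w$, the alarm probability is

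$$a_0(w)=\frac1{2r}\sum_{i=0}^{r-2}e_i(w).$$

**The chain $M_1$.** Put

$$x_0=p^s,\qquad x_{i+1}=x_i^2.$$

Each monitor now holds a hidden bit, initially 0.

- For $i\le r-2$, monitor $(i,-)$ flips its bit with probability $(1-x_i)/2$ at each event $i$. It raises an alarm exactly when rule $i$ is violated and the final bit is 1.
- For $i\le r-2$, monitor $(i,+)$ flips its bit with probability $(1-x_{i+1})/2$ at each event $i+1$. It raises an alarm exactly when rule $i$ is violated and the final bit is 0.
- Monitor $(r-1,+)$ performs $s$ trials at each event 0. Each trial sets its bit permanently to 1 with probability $1-p$. If the final bit is 0, it raises an alarm with probability $1/2$; otherwise it raises none.
- Monitor $(r-1,-)$ never raises an alarm.

Monitor $(r-1,+)$ can raise an alarm on a valid round. The other monitors conceal almost all of its effect.

**Lemma 6** For every event string $w$, the alarm probability $a_1(w)$ of $M_1$ satisfies

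$$a_1(w)-a_0(w)=\frac{p^{\,s2^{r-1}}}{4r}.$$

*Proof* After $j$ independent flips of probability $(1-x)/2$, a bit that started at 0 is 0 with probability $(1+x^j)/2$. Summing over the monitors gives

$$2r\,a_1(w)=\sum_{i=0}^{r-2}e_i(w)\left(\frac{1-x_i^{n_i}}2+\frac{1+x_{i+1}^{n_{i+1}}}2\right)+\frac{x_0^{n_0}}2.$$

Hence

$$4r\bigl(a_1(w)-a_0(w)\bigr)=x_0^{n_0}+\sum_{i=0}^{r-2}e_i(w)\bigl(x_{i+1}^{n_{i+1}}-x_i^{n_i}\bigr).$$

If $e_i(w)=0$, then (3) and $x_{i+1}=x_i^2$ show that the difference in the $i$th summand is zero. We may therefore delete every factor $e_i(w)$. The right-hand side then telescopes to $x_{r-1}^{n_{r-1}}=p^{s2^{r-1}}$. □

### 5.3 Representation as labeled Markov chains

Both chains start in the verdict state $\mathit{ok}$. From either verdict state, a binary tree of $\ell+1$ fair choices selects the monitor. All states of the tree are labeled 0. An event is then emitted as

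$$\#\,c_1\cdots c_\ell\,0^s,$$

where $c_1\cdots c_\ell$ is its binary code, generated by fair choices.

During this phase a state records the monitor, its bit, the state of its rule automaton, the position within the current encoding, and the current label. A monitor needs to recognize at most three events, including the terminating event $r-1$. For each of these, one flag records whether the code bits emitted so far match. Thus there are $O(\ell+s)$ states per monitor, and at most

$$c_0\,r(\ell+s)\tag{4}$$

states in total, for an absolute constant $c_0$.

The trials of monitor $(r-1,+)$ take place on the $s$ transitions into the padding symbols. The rule update and any bit flip take place on the transition that leaves the last padding symbol. If the event was $r-1$, this transition enters the appropriate verdict state. No transition involves more than one random choice.

The non-zero probabilities of $M_0$ are therefore $1/2$ and 1. Those of $M_1$ belong to

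$$\{1,\ 1/2,\ p,\ 1-p\}\ \cup\ \{(1\pm x_i)/2:0\le i<r\}.$$

All are at least $p$, because $x_i\le p\le1/3$. The very small numbers $x_i$ occur only as biases of nearly fair coins.

### 5.4 The property

The formula says that an alarm is eventually raised on a valid round. Put $\mathit{end}=\mathit{ok}\vee\mathit{alarm}$. If event $i$ has code $c_1\cdots c_\ell$, put

$$\mathit{ev}_i=\#\wedge\bigcirc(c_1\wedge\bigcirc(c_2\wedge\cdots\wedge\bigcirc c_\ell)).$$

Together these formulas have fewer than $2r$ temporal subformulas, one for each non-empty bit string of length at most $\ell$.

For $i\le r-2$, define

$$\begin{aligned}
\mathit{rel}_i&=\mathit{ev}_i\vee\mathit{ev}_{i+1}\vee\mathit{end},\\
\mathsf N_i\psi&=\bigcirc\bigl(\neg\mathit{rel}_i\ \mathsf U\ (\mathit{rel}_i\wedge\psi)\bigr),\\
\chi_i&=\mathsf N_i\Bigl(\mathit{end}\vee\bigl(\mathit{ev}_i\wedge\mathsf N_i(\mathit{ev}_i\wedge\mathsf N_i\,\mathit{ev}_{i+1})\bigr)\Bigr),\\
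\mathit{rule}_i&=\chi_i\wedge\bigcirc\bigl((\mathit{ev}_{i+1}\to\chi_i)\ \mathsf U\ \mathit{end}\bigr).
\end{aligned}$$

The operator $\mathsf N_i$ moves to the next position relevant to rule $i$. Thus $\chi_i$ says that either no relevant event remains in the round, or the next three are $i,i,i+1$. At a verdict position, $\mathit{rule}_i$ requires this at the start of the following round and after each event $i+1$ in it. This is exactly rule $i$.

Finally, let

$$\varphi=\Diamond\Bigl(\mathit{end}\wedge\bigwedge_{i=0}^{r-2}\mathit{rule}_i\wedge\bigcirc(\neg\mathit{end}\ \mathsf U\ \mathit{alarm})\Bigr).$$

Each rule adds at most eight temporal subformulas, so $|\varphi|\le2r+8(r-1)+3\le10r$.

*Proof of Theorem 5* The chain $M_0$ never raises an alarm on a valid round, so $P_{M_0}(\varphi)=0$. In $M_1$, each round has the same positive probability of being valid and ending in an alarm. The rounds are independent and almost surely finite, so $P_{M_1}(\varphi)=1$.

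The event string has the same distribution in both chains. By Lemma 6, the round distributions have total variation distance $p^{s2^{r-1}}/(4r)$. By Lemma 5, the sample size is at least $p^{-s2^{r-1}}$.

Choose the largest power of two $r$ with $10r\le m$ and $2c_0r\log_2r\le n$, and put $s=\lfloor n/(2c_0r)\rfloor$. For sufficiently large $u$, we have $r\ge2$, $r=\Omega(u)$, and $s\ge1$. By (4), both chains have at most $n$ states. Moreover,

$$s2^{r-1}\ge\frac{n2^{r-1}}{4c_0r}\ge n2^{r/2}$$

once $u$ is large enough. This proves the bound. □

The obstacle is not slow recurrence. Both chains visibly restart after each round, and a round has expected length $O(n)$. Nor can it be removed by choosing another error measure.

**Corollary 1** Let $\Delta$ be any error measure for which there is a polynomial $\pi$ such that $\Delta(M,\hat M)\le2^{-\pi(m)}$ implies $(1/4,m)$-accuracy. No learner achieves $\Delta(M,\hat M)\le\varepsilon$ with probability $2/3$ on $\mathcal C(n,p)$, for all $n,p,\varepsilon$, with sample size $(p\varepsilon)^{-\mathrm{poly}(n)}$.

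*Proof* Take $m=n$, $p=1/3$, and $\varepsilon=2^{-\pi(n)}$. The sample size would be $2^{\mathrm{poly}(n)}$, contradicting Theorem 5. □

The probabilities of $M_1$ have long numerical descriptions, and this is unavoidable. If all probabilities are known to be multiples of $1/b$, then inequivalent chains satisfy $d\ge b^{-2n}$, so $b^{O(n)}$ observations identify the trace distribution exactly; compare Daca et al. (2016b). For hidden states, a known minimum probability is thus a much weaker assumption than a known finite precision.

## 6 Conclusion

Given bounds on the number of states and on the smallest non-zero probability, every labeled Markov chain can be PAC learned in a distance that controls all LTL properties. Short traces suffice. The worst-case sample size is singly exponential for deterministic chains and doubly exponential for general chains. The determinism assumed by state-merging algorithms therefore has a statistical role as well as an algorithmic one.

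Two gaps remain in the top exponent. For qualitative correctness it lies between $\Omega(n/\log n)$ and $O(n)$, and for the distance $D$ it lies between $\Omega(n/\log n)$ and $O(n^4\log n)$. We have not treated inputs or continuous time. It would also be useful to find natural classes of non-deterministic systems that exclude the cancellation in Lemma 6 and can be learned from singly exponential samples.

## Appendix: Three results on LTL probabilities

### Truth values along a path

Let $\psi_1,\dots,\psi_m$ be the temporal subformulas of $\varphi$, listed with subformulas first. Along a path $q_0q_1\dots$, let $S_t$ be the set of indices $j$ for which $\psi_j$ holds at time $t$. The pair $(q_t,S_t)$ determines the truth of every subformula at that time.

The formula $\bigcirc\alpha$ holds at $t$ exactly when $\alpha$ holds at $t+1$. The formula $\alpha\mathsf U\beta$ holds at $t$ exactly when $\beta$ holds at $t$, or $\alpha$ holds at $t$ and $\alpha\mathsf U\beta$ holds at $t+1$. Applying these laws to $\psi_1,\dots,\psi_m$ in order defines a function $\mathrm{pre}$ on all triples $(q,q',S')$, with

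$$S_t=\mathrm{pre}(q_t,q_{t+1},S_{t+1}).\tag{5}$$

The first $j$ components of its value depend on $S_{t+1}$ only through the first $j$ components.

### Proof of Theorem 1(ii)

Let $B$ be a non-negative $k\times k$ matrix with positive row deficits $\kappa(z)=1-\sum_{z'}B(z,z')$. By the all-minors matrix-tree theorem (Chaiken 1982), the determinant and the adjugate entries of $I-B$ are polynomials of degree at most $k$, with non-negative coefficients, in the deficits and the off-diagonal entries of $B$. This gives the following estimate.

**Fact 3** If those entries and deficits change by factors within $e^{\pm\theta}$, then each entry of $(I-B)^{-1}$ changes by a factor within $e^{\pm2k\theta}$.

Let $m=|\varphi|$. On the at most $k=n2^m$ pairs $(q,S)$, define

$$T\bigl((q,S),(q',S')\bigr)=\delta(q,q')\,\mathbf 1[S=\mathrm{pre}(q,q',S')].$$

Let $v(q,S)$ equal $\mathbb I(q)$ if $(q,S)$ makes $\varphi$ true, and 0 otherwise. Define $T'$ and $v'$ in the same way for $M'$. Let $x(q,S)$ be the probability that $S_0=S$ when $M$ starts in $q$.

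By (5), $vT^tx=P_M(\varphi)$ for every $t$. Similarly, $v'(T')^tx$ is the probability of $\varphi$ when the process follows $M'$ up to time $t$ and $M$ afterwards. This converges to $P_{M'}(\varphi)$. Indeed, the products of $M$ and $M'$ with a deterministic automaton for $\varphi$ have the same graph. With probability tending to 1, a BSCC is reached by time $t$, and the change of probabilities then has no effect on acceptance. Consequently,

$$P_M(\varphi)=\lim_{\lambda\uparrow1}(1-\lambda)\,v(I-\lambda T)^{-1}x,\qquad
P_{M'}(\varphi)=\lim_{\lambda\uparrow1}(1-\lambda)\,v'(I-\lambda T')^{-1}x.\tag{6}$$

The inverses are given by convergent geometric series, since all entries of $T^t$ and $(T')^t$ are at most 1. The same vector $x$ occurs in both expressions.

Fix $\lambda\in(0,1)$, and put $g=\mathbf 1^{\mathsf T}(I-\lambda\delta)^{-1}$. Then

$$g(q')=1+\lambda\sum_qg(q)\delta(q,q').$$

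By Fact 3, passing from $M$ to $M'$ changes $g$ by factors within $e^{\pm2n\theta}$. For $z=(q,S)$ and $z'=(q',S')$, define the reversed matrix

$$B(z',z)=\lambda\,g(q)\,T(z,z')/g(q').$$

For each $z'$ and $q$, exactly one $S$ satisfies $S=\mathrm{pre}(q,q',S')$. Row $z'$ therefore has deficit $1/g(q')$. The entries and deficits of $B$ change by factors within $e^{\pm(4n+1)\theta}$, and

$$(I-\lambda T)^{-1}(z,z')=\frac{g(q')}{g(q)}\,(I-B)^{-1}(z',z).$$

Apply Fact 3 to $B$, and include the changes in $v$ and in $g(q')/g(q)$. Corresponding non-negative terms in (6) then differ by a factor of at most the exponential of

$$\bigl(1+4n+2k(4n+1)\bigr)\theta\le15n^22^m\theta.$$

This bound is independent of $\lambda$, so it holds for the limits. □

### Proof of Lemma 3

A formula of size 0 is decided by the first symbol, so we may assume $|\varphi|=m\ge1$. Let $M\in\mathcal C(n,p)$.

For $0\le j\le m$, put $Z^j_t=(q_t,S_t\cap\{1,\dots,j\})$. Let $x_j(q,S)$ be the probability that $Z^j_0=(q,S)$ when $M$ starts in $q$. From $q_0$, a sequence $z_0,\dots,z_t$ consistent with (5) has probability

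$$\delta(q_0,q_1)\cdots\delta(q_{t-1},q_t)\,x_j(z_t).\tag{7}$$

Thus $Z^j$ is a homogeneous Markov chain on the at most $n2^j$ pairs with $x_j>0$. Let $\mu_j$ be the least positive value of $x_j$, so that $\mu_0=1$. We claim that

$$\mu_{j+1}\ge p^{n2^j}\mu_j.\tag{8}$$

Suppose a truth value of $\psi_{j+1}$ at time 0 has positive probability given $Z^j_0=z$. By (7), it suffices to find a path of $Z^j$ from $z$, with at most $n2^j$ transitions, conditional on which that value is almost sure. The arguments of $\psi_{j+1}$ are functions of the state of $Z^j$, and there are three cases.

- For $\bigcirc\alpha$, one transition suffices.
- For the value true of $\alpha\mathsf U\beta$, take a shortest path through $\alpha$-states to a $\beta$-state.
- For the value false, let $Y$ be the set of states from which $\alpha\mathsf U\beta$ has probability zero. Every state outside $Y$ that does not satisfy $\beta$ satisfies $\alpha$ and can reach a $\beta$-state. The chain therefore almost surely leaves the set of these states. Up to a null event, failure means reaching $Y$ before a $\beta$-state. Take a shortest such path.

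This proves (8). With $k=n2^m$, it follows that $\mu_m\ge p^k$.

From a state of $Z^m$ satisfying a subformula $\alpha\mathsf U\beta$, some $\beta$-state is reachable in fewer than $k$ transitions. By (7), the conditional probability of that path is at least $p^k\mu_m\ge p^{2k}$. As long as $\beta$ has not occurred, the until formula remains true. At any given time, the probability that it is true but has no witness within $H$ steps is therefore at most

$$(1-p^{2k})^{\lfloor H/k\rfloor}.$$

Obtain $\varphi^H$ by requiring every until operator to find its witness within $H$ steps. This formula depends only on the first $mH+1$ symbols. Suppose no until subformula has a delayed witness at any of the times $0,\dots,mH$. Induction on $j$ then shows that $\psi_j$ and $\psi_j^H$ agree at all times up to $(m-j)H$. Hence $\varphi$ and $\varphi^H$ disagree with probability at most

$$m(mH+1)(1-p^{2k})^{\lfloor H/k\rfloor}.$$

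For a required error $t$, take $y=2\ln(4k^3p^{-2k}/t)$ and $H=k\lceil yp^{-2k}\rceil$. The last bound is at most $4k^3p^{-2k}ye^{-y}\le t$, and $mH+1=p^{-O(k)}\log(1/t)$. □

### Proof of Lemma 4

For a BSCC $C$, let $X_C$ be the set of traces of finite paths inside $C$. For almost every path ending in $C$, the strings that occur infinitely often as factors of its trace are exactly those in $X_C$.

**Construction.** Choose a BSCC $C$ of $M$ such that ending in $C$ and satisfying $\varphi$ has positive probability. Let $Y$ be the union of the BSCCs $C'$ of $M'$ with $X_{C'}=X_C$. For every other BSCC $C'$ of $M'$, choose a string in the symmetric difference of $X_C$ and $X_{C'}$. The subset construction gives one of length at most $4^n$. Let $U$ be the set of these at most $n$ strings.

Let $W$ accept an infinite string exactly when both of the following hold:

(a) the members of $U$ that occur infinitely often are precisely those in $X_C$;

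(b) the string is not the trace of a path of $M'$ that enters $Y$.

A string-matching automaton with at most $1+n4^n$ states checks (a) by a Muller condition. The negation of (b) is recognized by a non-deterministic co-Büchi automaton with $n+1$ states, and hence by a deterministic one with at most $3^{n+1}$ states (Miyano and Hayashi 1984). Their product gives a deterministic Muller automaton for $W$ with $2^{O(n)}$ states. The construction depends only on the two structures and on $C$, so it produces a family of $2^{O(n^2)}$ automata.

Almost every path of $M'$ either ends outside $Y$ and violates (a), or enters $Y$ and violates (b). Thus $P_{M'}(W)=0$.

**Positive probability under $M$.** It suffices to show that $W$ accepts every trace $w\models\varphi$ whose set of recurring factors is $X_C$. Such a trace satisfies (a). Suppose it violates (b). Then it is the trace of a path of $M'$ that, at some time $t$, is in a state $q'$ of a BSCC $C'$ with $X_{C'}=X_C$. We derive the contradiction $P_{M'}(\varphi)>0$.

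Let $\mathcal A$ be a deterministic Muller automaton for $\varphi$. Define a partial deterministic automaton $\mathcal B$ on the pairs $(A,a)$, where $\emptyset\ne A\subseteq C'$ and $a$ is a state of $\mathcal A$. On reading $\sigma$, it replaces $A$ by the set of its $\sigma$-labeled successors and updates $a$. The transition is undefined if that set is empty. Every state of $\mathcal B$ has an outgoing transition, and every non-empty string readable in $\mathcal B$ belongs to $X_{C'}$.

There is a string $z\in X_{C'}$ such that every defined run of $\mathcal B$ on $z$ visits all states of some bottom component of $\mathcal B$. To construct it, start with the empty string and consider the states of $\mathcal B$ in turn. If the current string is readable from the state under consideration, append a non-empty continuation along which that run enters and covers a bottom component. Otherwise leave the string unchanged. The final string is readable from the last state that caused an extension, and so lies in $X_{C'}$. Any state from which it is readable was handled by one of its prefixes.

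It follows that on any readable infinite string containing $z$ infinitely often, the states of $\mathcal B$ visited infinitely often form exactly a bottom component.

Let $a$ be the state of $\mathcal A$ after reading $w$ up to time $t$. The rest of $w$ is readable from $(\{q'\},a)$ and contains $z$ infinitely often. Its run therefore enters a bottom component $E$ at some time $t'$ and visits all of $E$ infinitely often. Since $w\models\varphi$, the states of $\mathcal A$ occurring in $E$ form an accepting set.

With positive probability, $M'$ follows the given path up to time $t'$. Conditional on this event, its trace after time $t$ remains readable from $(\{q'\},a)$ and almost surely contains $z$ infinitely often. The run of $\mathcal B$ then visits exactly the states of $E$ infinitely often, so the trace satisfies $\varphi$. Hence $P_{M'}(\varphi)>0$, the required contradiction. □
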